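\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Best Subset of Groups Selection Cannot Be Matched by Polynomial-Size Linear or Second-Order Cone Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent With $T$ relevant groups among $J$ groups of size $d$, best subset of groups selection has squared prediction error of order at most $\sigma^2T(d+\log J)$ on every design. Its convex substitutes reach this rate only under conditions on the design. We ask whether these conditions can be removed by tailoring the penalty to the design, and we show that they cannot for any polynomial-size linear or second-order cone relaxation. We construct a Gaussian design on which every such relaxation has error at least $\sigma^2dT^{3/\omega-\eta}$ along its entire solution path. Here $\omega<2.376$ is the exponent of matrix multiplication, $\eta>0$ is arbitrary and $\log J\leqslant T^\eta$. The resulting loss exceeds a factor $T^{0.26}$. The penalty may use auxiliary variables and may be built from the design with unlimited computation. No complexity assumption is needed, and the estimator need not be sparse. The proof converts any successful relaxation into a group Lasso dictionary, and then uses fast matrix multiplication to produce sparse signals that no small dictionary can describe.
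\end{abstract}

\section{Introduction}

Suppose that a response $y\in\R^n$ depends on $J$ disjoint groups of $d$ predictors through
\begin{equation}\label{eq:model}
y=\sum_{j=1}^J X_{G_j}\beta^*_{G_j}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
and that at most $T$ of the blocks $\beta^*_{G_j}$ are nonzero. There are $p=Jd$ predictors, and $d=1$ gives ordinary sparse regression. Writing $\|\beta\|_{0,2}$ for the number of nonzero blocks, best subset of groups selection (BSGS) solves
\begin{equation}\label{eq:bsgs}
\min_{\beta\in\R^p}\|y-X\beta\|^2\quad\text{s.t.}\quad\|\beta\|_{0,2}\leqslant T.
\end{equation}
Its main statistical attraction is that $\|X(\hat\beta-\beta^*)\|^2\lesssim\sigma^2T(d+\log J)$ for every $X$, however strongly the groups are correlated.

Efficient methods come with narrower guarantees. The splicing algorithm of \citet{ZZZW} finds the true groups in polynomial time under a minimum signal condition and a bound on the correlation between groups. A block isometry constant of at most $0.188$ suffices for the latter. The group Lasso \citep{YL} attains the rate of BSGS under a restricted eigenvalue condition \citep{LPGT}. A basic question is whether some condition of this kind is the unavoidable price of efficiency.

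One line of work answers this question conditionally. Under complexity assumptions, \citet{ZWJ14}, \citet{FKT}, \citet{GA} and \citet{LMW} proved lower bounds for algorithms that must return a sparse vector or a support. \citet{BDT} and \citet{KKMR24} allowed dense output and gave evidence for a quadratic gap, based on the conjectured hardness of sparse principal component analysis with a negative spike. In their instances the hard coefficient vector is determined by the covariance of the predictors. The difficulty therefore disappears if that covariance can be analyzed in advance.

A second line gives unconditional bounds for particular families of estimators. \citet{ZWJ17} treated coordinate-separable penalties, and \citet{KKMR21,KKMR22} treated the Lasso after a linear preconditioning. Their gaps are larger than ours, but they leave open the most natural remedy, which is to build a richer convex program for the design at hand. One can add variables and cuts, or run the Lasso over an enlarged dictionary of features. \citet{KKMR23} showed that such dictionaries succeed on designs where the ordinary Lasso fails. To our knowledge, it was not known whether every design has a polynomial-size linear program that attains the rate of BSGS.

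We show that the answer is no. The paper makes three contributions.
\begin{itemize}
\item We prove a risk lower bound for all convex penalties that are assembled from low-dimensional convex pieces and auxiliary variables (Theorem~\ref{thm:general}). This class contains every linear and second-order cone representable penalty. The bound holds for all values of the tuning parameter at once.
\item We construct a design and a distribution of $T$-sparse signals whose correlation with every element of any fixed small dictionary is far below $T^{-1/2}$ (Lemma~\ref{lem:overlap} and Corollary~\ref{cor:dictionary}). The signals are sparse because matrices can be multiplied in subcubic time.
\item We deduce an unconditional gap of at least $T^{0.26}$ between BSGS and all these relaxations, even those of size $J^{T^c}$ for a constant $c>0$ (Theorem~\ref{thm:main}). The same signals are also hard for low-degree polynomial estimators (Theorem~\ref{thm:poly}).
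\end{itemize}

Several ingredients are borrowed. Factoring the slack of a lifted convex set is due to \citet{Yan}, and to \citet{GPT} for general cones. \citet{Faw} and \citet{SP} combined such factorizations with harmonic analysis and Gaussian width in order to study approximations of the semidefinite cone, and Lemma~\ref{lem:lift} is in that spirit. The link between Gaussian width and the risk of convex estimators is developed by \citet{CJ} and \citet{Cha}. Our construction is suggested by the fact that the matrix multiplication tensor has nuclear norm $N^3$ \citep{Der}, although its rank is much smaller.

\subsection{Organization}
Section~\ref{sec:method} defines the class of relaxations and constructs the hard instance. Section~\ref{sec:theory} states the lower bounds and outlines their proofs. Section~\ref{sec:examples} lists estimators that are and are not covered, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

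\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_F$ for the Frobenius norm of a matrix. For a real random variable $Z$, let $\|Z\|_{L^t}=(\E|Z|^t)^{1/t}$. The letter $g$ denotes a standard Gaussian vector. The Gaussian width of a nonempty bounded set $K$ is $w(K)=\E\sup_{v\in K}\ip gv$. Prediction errors are not divided by $n$.

\section{Methodology}\label{sec:method}
Section~\ref{sec:class} describes the estimators, and Section~\ref{sec:instance} describes the instance on which they fail.

\subsection{Convex relaxations and their solution paths}\label{sec:class}

\begin{definition}
An \emph{$(m,b)$-penalty} is a function
\[
\Psi(\beta,z)=\sum_{i=1}^m\varphi_i\big(L_i(\beta,z)\big),
\]
where $z$ is an auxiliary vector of any finite dimension, each $L_i$ is a linear map into $\R^b$, and each $\varphi_i:\R^b\to\R\cup\{+\infty\}$ is convex.
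\end{definition}

Infinite values encode constraints. The maps $L_i$ may be dense, and nothing is assumed about how they or the $\varphi_i$ are computed. Linear programs correspond to $b=1$ and second-order cone programs to $b=3$; see Section~\ref{sec:examples}.

\begin{definition}
The \emph{solution path} $\mathcal P_\Psi(y)$ consists of all $\hat\beta$ for which there is $\hat z$ with $\Psi(\hat\beta,\hat z)<\infty$ and
\[
\|y-X\hat\beta\|\leqslant\|y-X\beta\|\quad\text{whenever}\quad\Psi(\beta,z)\leqslant\Psi(\hat\beta,\hat z).
\]
\end{definition}

For all $\lambda>0$ and $r\in\R$, the path contains the minimizers of $\|y-X\beta\|^2+\lambda\Psi$, those of $\|y-X\beta\|+\lambda\Psi$, and those of $\|y-X\beta\|$ subject to $\Psi\leqslant r$. A lower bound for the whole path thus applies to cross-validation, to any information criterion, and even to tuning by an oracle that knows $\beta^*$.

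Call $K\subseteq\R^n$ an \emph{$(m,b)$-set} if
\[
K=\{Ax:\ L_ix\in C_i\text{ for }i=1,\ldots,m\}
\]
for some linear maps $A,L_i$ on a finite-dimensional space and some convex sets $C_i\subseteq\R^b$. The next lemma says that such a set is no more efficient than a group Lasso ball with $m$ small groups, up to a logarithmic factor.

\begin{lemma}\label{lem:lift}
Let $K\subseteq\R^n$ be an $(m,b)$-set whose points have norm at most $R$. Let $Z\subseteq K$ be finite and nonempty, and let $\tau\geqslant0$. There are a vector $v_0$ with $\|v_0\|\leqslant R$ and subspaces $V_1,\ldots,V_m$ of dimension at most $b+1$ such that every $v\in Z$ can be written as
\[
v=v_0+\sum_{i=1}^m v_i,\qquad v_i\in V_i,\qquad
\sum_{i=1}^m\|v_i\|\leqslant\tau\,w(K)+2mR\sqrt n\,e^{-\tau^2/4}.
\]
\end{lemma}

\subsection{A design built from matrix multiplication}\label{sec:instance}

By Lemma~\ref{lem:lift}, we should look for sparse signals that correlate poorly with every small dictionary. A sum of $T$ orthonormal columns has correlation $T^{-1/2}$ with each of them. To go below this level we need cancellation among the columns.

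Let $(e_{ij})$ be the standard basis of $\R^{N^2}$. The matrix multiplication tensor is
\[
\mathcal M_N=\sum_{i,j,k=1}^N e_{ij}\otimes e_{jk}\otimes e_{ki}.
\]
Let $\omega$ be the infimum, over $N\geqslant2$, of $\log_N$ of its tensor rank over $\mathbb Q$. We use two known facts. First, $2\leqslant\omega<2.376$ \citep{CW}. Second, the Kronecker product of $\mathcal M_{N}$ and $\mathcal M_{N'}$ is $\mathcal M_{NN'}$ \citep[Chapters 14--15]{BCS}.

Fix $\omega'\in(\omega,3)$. Some $\mathcal M_{N_0}$ has a rational decomposition with at most $N_0^{\omega'}$ terms. Clear denominators and take Kronecker powers. This gives an integer $\kappa\geqslant1$ such that, for every power $N$ of $N_0$,
\begin{equation}\label{eq:mm}
\mathcal M_N=\sum_{r\leqslant N^{\omega'}}\lambda_r\,a_{r1}\otimes a_{r2}\otimes a_{r3},
\qquad \lambda_r\in\mathbb Q,\quad a_{ri}\in\mathbb Z^{N^2},\quad\|a_{ri}\|_1\leqslant N^\kappa.
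\end{equation}
Fix also an integer $h\geqslant10$, and put
\begin{equation}\label{eq:param}
\ell=8N^4,\quad T=\lfloor N^{\omega'h}\rfloor,\quad n=N^{3h}d,\quad
t=\ell\lceil N^{1/h}\rceil,\quad\gamma^2=16^{3h}N^{3-3h}.
\end{equation}
Let $\mathcal S$ be the set of matrices $S\in\{-1,1\}^{\ell\times N^2}$ with $S^\top S\succeq(\ell/2)I$. Algorithm~\ref{alg:instance} generates the instance.

\begin{algorithm}[h]
\caption{The hard design and the distribution of coefficients}\label{alg:instance}
\begin{algorithmic}[1]
\REQUIRE $N$, $h$, $d$ and the decomposition \eqref{eq:mm}.
\STATE For each tuple $(x_1,\ldots,x_{3h})$ of nonzero vectors in $\{-N^\kappa,\ldots,N^\kappa\}^\ell$, scale $x_1\otimes\cdots\otimes x_{3h}$ to unit length. Let $W$ have these vectors as its $J$ columns.
\STATE Set $X=G(W\otimes I_d)$, where $G$ has $n$ rows and independent $\mathcal N(0,1)$ entries. The $d$ columns that come from one column of $W$ form a group.
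\STATE Draw $S_1,\ldots,S_{3h}$ independently and uniformly from $\mathcal S$, and set
\[
Y_i=(S_{3i-2}\otimes S_{3i-1}\otimes S_{3i})\mathcal M_N,\qquad
u=\frac{Y_1}{\|Y_1\|}\otimes\cdots\otimes\frac{Y_h}{\|Y_h\|}.
\]
\STATE Expand each $Y_i$ by \eqref{eq:mm} to obtain $\alpha\in\R^J$ with $W\alpha=u$.
\STATE Draw $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$, and set $\beta^*=\sigma\,\alpha\otimes\xi$.
\ENSURE $X$ and $\beta^*$.
\end{algorithmic}
\end{algorithm}

The rows of $X$ are independent Gaussian vectors with covariance $(W^\top W)\otimes I_d$, so the predictors within a group are standardized and uncorrelated. The vector $\beta^*$ is independent of $X$, and the signal-to-noise ratio is one.

By its definition, $u$ is a sum of $N^{3h}$ tensor products of equal length. Fast matrix multiplication rewrites it with only about $N^{\omega'h}$ terms. The next lemma shows that $u$ is nevertheless almost as hard to correlate with as the longer sum suggests.

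\begin{lemma}\label{lem:overlap}
Algorithm~\ref{alg:instance} is well defined and $\|\beta^*\|_{0,2}\leqslant T$. If $u'$ is an independent copy of $u$ and $a$ is any fixed unit vector, then
\[
\|\ip u{u'}\|_{L^t}\leqslant\gamma^2\qquad\text{and}\qquad\|\ip au\|_{L^t}\leqslant\gamma.
\]
\end{lemma}

This property survives the passage to a finite sample.

\begin{lemma}\label{lem:sample}
Let $\theta=X\beta^*/\sigma$ and $\Gamma=8\cdot4^{3h}\sqrt{N^3t}$. For all large $N$ and all $d\geqslant1$, the following hold with probability at least $1-e^{-n/4}$ over $X$. Every possible value of $\theta$ satisfies $\sqrt n/2\leqslant\|\theta\|\leqslant2\sqrt n$. Every unit vector $a\in\R^n$ satisfies $\|\ip a\theta\|_{L^t}\leqslant\Gamma$, where the expectation is over $\beta^*$ only.
\end{lemma}

\section{Theoretical properties}\label{sec:theory}
Section~\ref{sec:general} gives a lower bound that is valid for any design. Section~\ref{sec:gap} applies it to Algorithm~\ref{alg:instance}.

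For the general bound, let $X$ be fixed. Let $\beta^*$ be a random vector that takes finitely many values and is independent of the noise, and put $\theta=X\beta^*/\sigma$. We need three conditions, with parameters $t,\Gamma\geqslant1$.
\begin{itemize}
\item[(C1)] Every value of $\theta$ satisfies $\sqrt n/2\leqslant\|\theta\|\leqslant2\sqrt n$.
\item[(C2)] $\|\ip a\theta\|_{L^t}\leqslant\Gamma$ for every unit vector $a\in\R^n$.
\item[(C3)] With $\Lambda^2=t\Gamma^2(b+2)$, we have $n\geqslant10^6\Lambda^4$ and $6n(m+n+2)(b+2)\leqslant e^{t/2}$.
\end{itemize}
Condition (C1) says that signal and noise have comparable length. Condition (C2) says that a fixed direction sees only a small part of the signal, up to moments of order $t$. Pure noise satisfies it with $\Gamma=\sqrt t$. Condition (C3) limits the size of the relaxation.

\subsection{A lower bound along the whole solution path}\label{sec:general}

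\begin{theorem}\label{thm:general}
Assume (C1)--(C3), and let $\Psi$ be an $(m,b)$-penalty. With probability at least $1-4e^{-t/2}$ over $\beta^*$ and $\varepsilon$,
\[
\|X(\hat\beta-\beta^*)\|^2>\frac{\sigma^2n}{10^6\Lambda^2}\qquad\text{for every }\hat\beta\in\mathcal P_\Psi(y).
\]
\end{theorem}

\noindent\textbf{Proof sketch.} \textit{If a point of the path is accurate, then the corresponding sublevel set of $\Psi$ comes close to the signal, yet does not extend far in the direction of the noise. By Lemma~\ref{lem:lift} and (C2), a sublevel set that comes close to many signals has large Gaussian width. It then extends far in the direction of almost every noise vector. The sublevel sets are nested, so all levels can be treated together.}

\subsection{The gap to best subset of groups selection}\label{sec:gap}

The following is our main result. Part (i) is standard and is included for comparison.

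\begin{theorem}\label{thm:main}
For every $\eta\in(0,1/10)$ there are $\omega'$, $h$ and $c>0$ with the following property. Let $N$ be a sufficiently large power of $N_0$, let $1\leqslant d\leqslant J$, and generate $X$ and $\beta^*$ by Algorithm~\ref{alg:instance}. Then
\[
\log J\leqslant T^\eta,\qquad dT^{3/\omega-\eta}\leqslant n\leqslant dT^{3/\omega}.
\]
With probability at least $1-e^{-n/4}$, the design $X$ has both of the following properties.
\begin{itemize}
\item[(i)] With probability at least $1-J^{-T}$ over $\beta^*$ and $\varepsilon$, every solution of \eqref{eq:bsgs} satisfies
\[
\|X(\hat\beta-\beta^*)\|^2\leqslant32\,\sigma^2T(d+\log J).
\]
\item[(ii)] Let $\Psi$ be any $(m,b)$-penalty with $m\leqslant J^{T^c}$ and $b\leqslant T^c$. It may depend arbitrarily on $X$. With probability at least $1-J^{-2T^c}$ over $\beta^*$ and $\varepsilon$,
\[
\|X(\hat\beta-\beta^*)\|^2\geqslant\sigma^2dT^{3/\omega-\eta}\qquad\text{for every }\hat\beta\in\mathcal P_\Psi(y).
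\]
\end{itemize}
\end{theorem}

\noindent\textbf{Proof sketch.} \textit{Lemma~\ref{lem:sample} supplies (C1) and (C2). Both $\Lambda$ and $\log J$ are bounded by powers of $N$ whose exponents do not depend on $h$. For large $h$ they are therefore negligible beside $T\approx N^{\omega'h}$ and $n/d=N^{3h}$.}

\medskip
The trivial fit $y$ has error about $\sigma^2n$. Part (ii) says that none of these relaxations improves on it by more than a factor $T^\eta$. Since $p\leqslant J^2$, the permitted size $J^{T^c}$ exceeds every polynomial in $p$. The failure probability is small enough that the penalty may also be selected with hindsight.

\begin{corollary}\label{cor:list}
Take $\eta=0.001$ and $N$ large in Theorem~\ref{thm:main}, and let $X$ satisfy (i) and (ii). Fix any list of at most $J^{T^c}$ penalties as in (ii). With probability at least $1-2J^{-T^c}$, every point of every one of their paths has squared prediction error at least $T^{0.26}$ times that of BSGS.
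\end{corollary}

The construction also limits the dictionaries studied by \citet{KKMR23}, at the level of the population covariance.

\begin{corollary}\label{cor:dictionary}
In the setting of Theorem~\ref{thm:main}, let $d=1$ and $x\sim\mathcal N(0,W^\top W)$. Fix any list of at most $J^{T^c}$ linear functions of $x$ with nonzero variance. Some $T$-sparse linear function of $x$ has unit variance and squared correlation at most $T^{-3/\omega+\eta}$ with every function on the list.
\end{corollary}

The restriction on size in Theorem~\ref{thm:main} cannot be dropped. Take $\sigma=1$, and project $y$ onto the convex hull of all fits that use $T$ groups and have length at most $2\sqrt n$. Let $P_{\mathcal A}$ project onto the span of the groups in $\mathcal A$. The resulting fit satisfies
\[
\|\hat\theta-\theta\|^2\leqslant\ip{\varepsilon}{\hat\theta-\theta}\leqslant4\sqrt n\max_{|\mathcal A|=T}\|P_{\mathcal A}\varepsilon\|.
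\]
With high probability the right side is $O(\sqrt{nT(d+\log J)})$, which is polynomially smaller than the bound in (ii).

\section{Examples}\label{sec:examples}

\paragraph{Linear programs.} A linear constraint, a linear cost and the absolute value of a linear form are each one term with $b=1$. Theorem~\ref{thm:main} therefore covers the weighted Lasso and the penalty $\|D\beta\|_1$ for any rectangular matrix $D$ of polynomial size. It also covers the Lasso over any polynomial-size dictionary, where $\beta=Dz$ and the penalty is $\|z\|_1$.

\paragraph{Second-order cone programs.} The inequality $\|x\|\leqslant s$ holds exactly when there are $\rho_j$ with
\[
x_j^2\leqslant s\rho_j,\qquad s,\rho_j\geqslant0,\qquad\sum_j\rho_j\leqslant s.
\]
A second-order cone in $\R^{k+1}$ thus costs $k+1$ terms with $b=3$. This covers the group Lasso, the elastic net, and the latent group Lasso \citep{JOV} for any polynomial number of subspaces. It also covers the perspective relaxation of the mixed-integer formulation of BSGS \citep{HMR}, strengthened by any polynomial number of cuts derived from $X$.

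\paragraph{Other cones.} Exponential cones and power cones have $b=3$. A semidefinite constraint on a $k\times k$ matrix has $b\leqslant k^2$, so blocks with $k\leqslant T^{c/2}$ are covered.

\paragraph{Methods that are not covered.} Theorem~\ref{thm:main} does not apply to larger semidefinite blocks, to nonconvex searches such as splicing, or to a refit after selection. Nor does it apply to penalties that depend on $y$ beyond the choice allowed in Corollary~\ref{cor:list}. Appendix~\ref{app:poly} gives a separate bound for low-degree polynomial estimators, which are a common model for spectral methods.

\section{Conclusion}\label{sec:conclusion}
No linear or second-order cone relaxation of polynomial size attains the rate of best subset of groups selection on every design. This remains true when the relaxation is built for the design with unlimited effort and tuned by an oracle. For this whole class of methods, some condition on the correlation between groups is necessary.

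Our result does not settle the question for all efficient algorithms, and two problems remain. The first is to extend Theorem~\ref{thm:main} to semidefinite programs with large blocks. The second is to find the true size of the gap. We obtain the factor $T^{3/\omega-1}$ up to an arbitrarily small power of $T$. This factor grows with every improvement in matrix multiplication and would be $\sqrt T$ if $\omega=2$. We do not know whether some design forces a loss larger than every power of $T$.

\appendix
\section{Technical proofs}

We use the following standard facts; see, for example, \citet{BLM} and \citet{Ver}.
\begin{itemize}
\item[(F1)] If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\leqslant L^2$. For $x\geqslant0$, each of the events $\pm(f(g)-\E f(g))\geqslant Lx$ has probability at most $e^{-x^2/2}$. In $\R^n$ we have $P(\|g\|>2\sqrt n)\leqslant e^{-n/2}$ and $P(\|g\|<\sqrt n/2)\leqslant e^{-0.3n}$.
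\item[(F2)] The unit sphere of $\R^k$ has a $1/2$-net $\mathcal N$ with at most $5^k$ points. The supremum of a seminorm over the sphere is at most twice its maximum over $\mathcal N$. Also $\|x\|\leqslant2\max_{a\in\mathcal N}\ip ax$ for all $x$.
\item[(F3)] If $s$ is a uniform sign vector or a standard Gaussian vector, then $\E e^{\ip xs}\leqslant e^{\|x\|^2/2}$ and $\|\ip xs\|_{L^t}\leqslant\sqrt t\,\|x\|$ for $t\geqslant2$. For a unit vector $x$ we have $\E e^{\ip xs^2/8}\leqslant(4/3)^{1/2}$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:lift}}
\begin{proof}
For each $v\in Z$, choose a feasible $x_v$ with $Ax_v=v$. Replace $C_i$ by the convex hull of $\{L_ix_v:v\in Z\}$. This is a polytope inside $C_i$, which we write as $\{q\in\R^b:D_iq\leqslant c_i\}$. The resulting set $K'$ satisfies $Z\subseteq K'\subseteq K$. Its support function
\[
H(g)=\max\{\ip g{Ax}:\ D_iL_ix\leqslant c_i\text{ for all }i\}
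\]
is finite and $R$-Lipschitz, and $\E H(g)\leqslant w(K)$.

By linear programming duality, there are nonnegative vectors $\mu_i(g)$ with
\[
A^\top g=\sum_iL_i^\top D_i^\top\mu_i(g),\qquad H(g)=\sum_i\ip{\mu_i(g)}{c_i}.
\]
We take the first optimal basic solution in a fixed ordering of the finitely many bases, so that the $\mu_i$ are measurable. Define $f_{i,v}(g)=\ip{\mu_i(g)}{c_i-D_iL_ix_v}$. Then
\begin{equation}\label{eq:slack}
f_{i,v}(g)\geqslant0,\qquad\sum_if_{i,v}(g)=H(g)-\ip gv\leqslant2R\|g\|.
\end{equation}
In particular $\|f_{i,v}(g)\|_{L^2}\leqslant2R\sqrt n$.

Multiply the identity in \eqref{eq:slack} by $g$ and take expectations. Since $\E[g\ip gv]=v$, we obtain
\[
v=v_0+\sum_iv_i,\qquad v_0=\E[gH(g)],\qquad v_i=-\E[gf_{i,v}(g)].
\]
For every unit vector $a$, (F1) gives $\ip a{v_0}\leqslant(\operatorname{Var}H(g))^{1/2}\leqslant R$. Hence $\|v_0\|\leqslant R$.

Fix $i$ and let $v$ range over $Z$. The vectors $c_i-D_iL_ix_v$ lie in the span of $c_i$ and the $b$ columns of $D_i$. So the functions $f_{i,v}$ span a space of dimension at most $b+1$. The same is then true of the vectors $v_i$, and we let $V_i$ be their span.

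For a standard normal variable $\zeta$ we have $\E(\zeta-\tau)_+^2\leqslant e^{-\tau^2/2}$. Since $f_{i,v}\geqslant0$, every unit vector $a$ satisfies
\[
\E[\ip agf_{i,v}]\leqslant\tau\,\E f_{i,v}+\E[(\ip ag-\tau)_+f_{i,v}]
\leqslant\tau\,\E f_{i,v}+2R\sqrt n\,e^{-\tau^2/4},
\]
by the Cauchy--Schwarz inequality. The right side is therefore an upper bound for $\|v_i\|$. Sum over $i$ and use $\sum_i\E f_{i,v}=\E H(g)\leqslant w(K)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:overlap}}
\begin{proof}
\emph{Normalization.} A uniform sign matrix $S$ of size $\ell\times N^2$ satisfies
\[
\E\|S^\top S-\ell I\|_F^2\leqslant N^4\ell=\ell^2/8.
\]
By Markov's inequality, $\|S^\top S-\ell I\|_F\leqslant\ell/2$ with probability at least $1/2$. Thus $\mathcal S$ contains at least half of all sign matrices. By the definition of $\mathcal S$,
\begin{equation}\label{eq:norm}
\|Y_i\|^2\geqslant(\ell/2)^3\|\mathcal M_N\|^2=(\ell N/2)^3>0.
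\end{equation}

\emph{Sparsity.} By \eqref{eq:mm},
\[
Y_1=\sum_{r\leqslant N^{\omega'}}\lambda_r\,S_1a_{r1}\otimes S_2a_{r2}\otimes S_3a_{r3}.
\]
Each $S_ia_{ri}$ has integer entries of absolute value at most $N^\kappa$. Expand every $Y_i$ in this way and discard the zero terms. This expresses $u$ as a linear combination of at most $\lfloor N^{\omega'h}\rfloor=T$ columns of $W$.

\emph{One pair of sign matrices.} Let $S,S'$ be independent uniform sign matrices, with rows $s_k,s_k'$. Let $B$ be an $N^2\times N^2$ matrix with $\|B\|_F=1$. Then $\ip B{S^\top S'}=\sum_{k\leqslant\ell}s_k^\top Bs_k'$. By the singular value decomposition, $\|Bs_k'\|^2$ is a convex combination of terms $\ip x{s_k'}^2$ with $\|x\|=1$. Hence (F3) and Jensen's inequality give
\[
\E e^{s_k^\top Bs_k'/2}\leqslant\E e^{\|Bs_k'\|^2/8}\leqslant(4/3)^{1/2}.
\]
Multiply over $k$, and sum over the net of (F2) in dimension $N^4$. This yields
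\[
\E e^{\|S^\top S'\|_F/4}\leqslant5^{N^4}(4/3)^{\ell/2}.
\]
Conditioning both matrices to lie in $\mathcal S$ increases this expectation by a factor of at most $4$. Since $\ell=8N^4$, the result is at most $e^\ell$. Now use $x^t\leqslant(4t/e)^te^{x/4}$ for $x\geqslant0$, together with $t\geqslant\ell$. For $S,S'$ independent and uniform in $\mathcal S$, we get
\begin{equation}\label{eq:pair}
\E\|S^\top S'\|_F^t\leqslant(4t)^t.
\end{equation}

\emph{The overlap.} Let primes denote the variables that define $u'$, and put $P_r=S_r^\top S_r'$. Rearrange the entries of $P_r$ by setting $\tilde P_r[(i,i'),(j,j')]=P_r[(i,j),(i',j')]$. This preserves the Frobenius norm, and
\[
\ip{Y_1}{Y_1'}=\sum_{i,j,k,i',j',k'}P_1[(i,j),(i',j')]\,P_2[(j,k),(j',k')]\,P_3[(k,i),(k',i')]
=\operatorname{tr}(\tilde P_1\tilde P_2\tilde P_3).
\]
Consequently $|\ip{Y_1}{Y_1'}|\leqslant\|P_1\|_F\|P_2\|_F\|P_3\|_F$, and likewise for the other factors. The $3h$ matrices $P_r$ are independent. By \eqref{eq:norm}, \eqref{eq:pair} and $t/\ell\leqslant2N^{1/h}$,
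\[
\|\ip u{u'}\|_{L^t}\leqslant\Big(\frac{8t}{\ell N}\Big)^{3h}\leqslant16^{3h}N^{3-3h}=\gamma^2.
\]
Finally, $t$ is even, so every unit vector $a$ satisfies
\[
\E|\ip au|^t=\ip{a^{\otimes t}}{\E u^{\otimes t}}\leqslant\|\E u^{\otimes t}\|=\big(\E\ip u{u'}^t\big)^{1/2}\leqslant\gamma^t.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
We have $\theta=G(u\otimes\xi)$, where $u\otimes\xi$ is a unit vector. It takes at most $2^{3h\ell N^2+d}$ values. This number is $e^{o(n)}$ as $N\to\infty$, uniformly in $d$. By (F1) and a union bound, the claim about $\|\theta\|$ fails with probability at most $2e^{-0.3n+o(n)}$.

Define the seminorm $q(x)=\|\ip x{u\otimes\xi}\|_{L^t}$. Split $x$ into blocks $x_1,\ldots,x_d$, so that $\ip x{u\otimes\xi}=\sum_j\xi_j\ip{x_j}u$. Apply (F3) conditionally on $u$, then the triangle inequality in $L^{t/2}$, and then Lemma~\ref{lem:overlap}. This gives
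\[
q(x)^2\leqslant\frac td\,\Big\|\sum_j\ip{x_j}u^2\Big\|_{L^{t/2}}\leqslant\frac{t\gamma^2}d\,\|x\|^2.
\]
So $q$ is Lipschitz with constant $\gamma\sqrt{t/d}$. Jensen's inequality, Fubini's theorem and (F3) also give $\E q(g)\leqslant\sqrt t$.

For a fixed unit vector $a\in\R^n$, the vector $G^\top a$ is standard Gaussian. By (F1),
\[
q(G^\top a)\leqslant\sqrt t+3\gamma\sqrt{tn/d}
\]
except with probability $e^{-9n/2}$. By (F2), except with probability $5^ne^{-9n/2}\leqslant e^{-2n}$,
\[
\sup_{\|a\|=1}q(G^\top a)\leqslant2\sqrt t+6\cdot4^{3h}\sqrt{N^3t}\leqslant\Gamma.
\]
Here $q(G^\top a)=\|\ip a\theta\|_{L^t}$. For large $N$, the two failure probabilities add up to at most $e^{-n/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Divide $X$ and $y$ by $\sigma$, which does not change the path. We may then write $y=\theta+g$. Put $\rho=\sqrt n/(1000\Lambda)$. By (C3),
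\begin{equation}\label{eq:small}
\sqrt{nt}\leqslant\Lambda\sqrt n\leqslant\frac n{1000\Lambda}.
\end{equation}
For $r\in\R$, define the convex set
\[
K_r=\{X\beta:\ \|X\beta\|\leqslant3\sqrt n\text{ and }\Psi(\beta,z)\leqslant r\text{ for some }z\}.
\]
With extra variables $s_i$ and $s_k'$, it is described by the constraints
\[
\varphi_i(L_i(\beta,z))\leqslant s_i,\qquad\sum_is_i\leqslant r,\qquad(X\beta)_k^2\leqslant s_k',\qquad\sum_ks_k'\leqslant9n.
\]
Thus $K_r$ is an $(m',b+1)$-set with $m'=m+n+2$. Define the events
\[
E_r=\{\|v-\theta\|\leqslant\rho\text{ for some }v\in K_r\},\qquad
F_r=\Big\{\ip gv\leqslant\frac n{100\Lambda}\text{ for all }v\in K_r\Big\}.
\]
The events $E_r$ increase with $r$, and the events $F_r$ decrease with $r$.

\emph{Step 1: if $P(E_r)>e^{-t/2}$, then $P(F_r)\leqslant e^{-t/2}$.} For each value of $\theta$ for which $E_r$ occurs, choose $v(\theta)\in K_r$ within distance $\rho$ of $\theta$. Apply Lemma~\ref{lem:lift} to these points, with $R=3\sqrt n$ and $\tau=2\sqrt t$. The subspaces $V_i$ have dimension at most $b+2$. The remainder term in the lemma is $6m'ne^{-t}$, which is at most $1$ by (C3).

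Collect orthonormal bases of all the $V_i$, and add $v_0/\|v_0\|$ if $v_0\neq0$. This gives at most $m'(b+2)+1\leqslant e^{t/2}$ unit vectors, none of them random. By (C2) and Markov's inequality, each such vector $a$ has $P(|\ip a\theta|>3\Gamma)\leqslant e^{-t}$. Since $P(E_r)>e^{-t/2}$, there is a value of $\theta$ for which $E_r$ occurs and all these inner products are at most $3\Gamma$ in absolute value. For that value,
\[
\ip\theta{v(\theta)}\leqslant9\Gamma\sqrt n+3\Gamma\sqrt{b+2}\,\big(2\sqrt t\,w(K_r)+1\big)
\leqslant12\Lambda\sqrt n+6\Lambda\,w(K_r).
\]
On the other hand, (C1) gives $\ip\theta{v(\theta)}\geqslant\|\theta\|(\|\theta\|-\rho)\geqslant n/8$. By \eqref{eq:small} we have $12\Lambda\sqrt n\leqslant0.012n$. It follows that
\[
w(K_r)\geqslant\frac n{60\Lambda}\geqslant\frac n{100\Lambda}+3\sqrt{nt}.
\]
The support function of $K_r$ is $3\sqrt n$-Lipschitz, so (F1) gives $P(F_r)\leqslant e^{-t/2}$.

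\emph{Step 2: all levels at once.} Call $r$ low if $P(E_r)\leqslant e^{-t/2}$, and high otherwise. Both families of events are monotone in $r$. Hence the union of $E_r$ over low $r$ has probability at most $e^{-t/2}$. By Step 1, so does the union of $F_r$ over high $r$. Outside these two unions, there is no $r$ for which $E_r$ and $F_r$ both occur. By (F1), (C1) and $n\geqslant t$, the inequalities
\begin{equation}\label{eq:noise}
\|g\|\leqslant2\sqrt n,\qquad\ip g\theta\leqslant2\sqrt{nt}
\end{equation}
hold outside a further event of probability at most $2e^{-t/2}$.

\emph{Step 3: an accurate fit makes both events occur.} Assume \eqref{eq:noise}. Suppose that $\hat\beta\in\mathcal P_\Psi(y)$ has a fit $\hat\theta=X\hat\beta$ with $\|\hat\theta-\theta\|\leqslant\rho$. Let $r=\Psi(\hat\beta,\hat z)$. Then $\hat\theta\in K_r$, so $E_r$ occurs. Moreover, $\hat\theta$ is the point of the convex set $K_r$ nearest to $y$. Hence $\ip{y-\hat\theta}{v-\hat\theta}\leqslant0$ for all $v\in K_r$. Rearranging, and using \eqref{eq:noise} and \eqref{eq:small}, we get
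\[
\ip gv\leqslant\ip g\theta+\ip g{\hat\theta-\theta}+\ip{\hat\theta-\theta}{v-\hat\theta}
\leqslant2\sqrt{nt}+2\rho\sqrt n+6\rho\sqrt n\leqslant\frac n{100\Lambda}.
\]
Thus $F_r$ occurs as well. By Step 2, with probability at least $1-4e^{-t/2}$ no such $\hat\beta$ exists.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Choose $\omega'\in(\omega,3)$ close to $\omega$, and then $h\geqslant10$ large, so that
\[
\frac{3h-15}{\omega'h}\geqslant\frac3\omega-\eta,\qquad\frac5{2h}\leqslant\eta.
\]
Put $c=1/(6h^2)$. All implied constants below depend only on these choices and on $\kappa$.

We have $N^{2h}\leqslant T\leqslant N^{\omega'h}$ and $J=((2N^\kappa+1)^\ell-1)^{3h}$. For large $N$ this gives $T\leqslant J$ and $\log J=O(N^4\log N)\leqslant N^5\leqslant T^\eta$. It also gives
\begin{equation}\label{eq:exponent}
T^{3/\omega-\eta}\leqslant N^{3h-15}\leqslant N^{3h}\leqslant T^{3/\omega},
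\end{equation}
where the last inequality uses $\omega'>\omega$. This proves the claims about $J$ and $n$.

(i) Let $\Delta=X(\hat\beta-\beta^*)$. Since $\beta^*$ is feasible for \eqref{eq:bsgs}, we have $\|\Delta\|^2\leqslant2\ip\varepsilon\Delta$. Given $\beta^*$, the vector $\Delta$ lies in one of at most $J^T$ fixed subspaces, each of dimension at most $2Td$. By (F1), with probability at least $1-J^{-T}$, the projection of $\varepsilon$ onto each of them has length at most $\sigma(\sqrt{2Td}+2\sqrt{T\log J})$. Then $\|\Delta\|$ is at most twice this quantity, so
\[
\|\Delta\|^2\leqslant8\sigma^2(2Td+4T\log J)\leqslant32\sigma^2T(d+\log J).
\]

(ii) Let $X$ lie in the event of Lemma~\ref{lem:sample}, which does not depend on $\Psi$. Then (C1) and (C2) hold. We have $t\leqslant8N^5$ and $b\leqslant T^c\leqslant N^{1/(2h)}$. Therefore
\[
\Lambda^2=t\Gamma^2(b+2)=O(N^3t^2b)=O(N^{14}).
\]
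For large $N$, this gives $10^6\Lambda^2\leqslant N^{15}$ and $10^6\Lambda^4\leqslant N^{30}\leqslant n$. Next,
\begin{equation}\label{eq:size}
T^c\log J=O(N^{4+1/(2h)}\log N)=o(t),
\end{equation}
because $t\geqslant8N^{4+1/h}$. Since $d\leqslant J$, we also have $\log n=o(t)$. Hence (C3) holds, and $4e^{-t/2}\leqslant J^{-2T^c}$. Theorem~\ref{thm:general} bounds the error along the path from below by $\sigma^2n/N^{15}=\sigma^2dN^{3h-15}$. Now apply \eqref{eq:exponent}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:list} and \ref{cor:dictionary}}
\begin{proof}
For Corollary~\ref{cor:list}, take a union bound over the list and the event in (i). The upper bound in (i) is at most $64\sigma^2dT^{1+\eta}$. The ratio of the two bounds is thus at least $T^{3/\omega-1-2\eta}/64$. This exceeds $T^{0.26}$ for large $T$, because $3/2.376>1.2626$.

For Corollary~\ref{cor:dictionary}, write $x=W^\top g$. A standardized linear function of $x$ equals $\ip ag$ for some unit vector $a$. The $T$-sparse function $\ip\alpha x=\ip ug$ has unit variance, and the correlation between the two is $\ip au$. By Lemma~\ref{lem:overlap}, $P(|\ip au|>3\gamma)\leqslant e^{-t}$. By \eqref{eq:size} the list has fewer than $e^t$ members, so some value of $u$ has $\ip au^2\leqslant9\gamma^2$ for all of them. For large $N$, \eqref{eq:exponent} gives $9\gamma^2\leqslant N^{15-3h}\leqslant T^{-3/\omega+\eta}$.
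\end{proof}

\section{Polynomial estimators}\label{app:poly}
Here we take $d=1$ and use the deterministic matrix $W$ itself as the design. The bound for BSGS in Theorem~\ref{thm:main}(i) holds for this design too, since its proof does not use any property of $X$. The argument below is the standard low-degree second moment computation \citep{KWB}, combined with Lemma~\ref{lem:overlap}.

\begin{theorem}\label{thm:poly}
Take the parameters of Theorem~\ref{thm:main}, with $N$ large. Let $f$ be any polynomial map of degree at most $T^c\log J$, whose coefficients may depend arbitrarily on $W$. Then
\[
\E\|f(W\beta+\varepsilon)-W\beta\|^2\geqslant\sigma^2T^{3/\omega-\eta}
\]
holds for $\beta=0$ or for one of the $T$-sparse vectors $\beta=\sigma\alpha/\gamma$, with $\alpha$ as in Algorithm~\ref{alg:instance}.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $\theta=u/\gamma$, and let $\theta'$ be an independent copy of $\theta$. By Lemma~\ref{lem:overlap}, $\E|\ip\theta{\theta'}|^j\leqslant1$ for all $j\leqslant t$. By \eqref{eq:size}, the degree of $f$ is less than $t$.

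Expand $f=\sum_{|\nu|<t}f_\nu H_\nu$ in orthonormal Hermite polynomials, which satisfy $\E_gH_\nu(\theta+g)=\theta^\nu/\sqrt{\nu!}$. The Cauchy--Schwarz inequality and the multinomial theorem give
\[
\big(\E\ip\theta{f(\theta+g)}\big)^2
\leqslant\sum_\nu\|f_\nu\|^2\sum_{|\nu|<t}\frac{\|\E[\theta^\nu\theta]\|^2}{\nu!}
=\E\|f(g)\|^2\sum_{j<t}\frac{\E\ip\theta{\theta'}^{j+1}}{j!}
\leqslant e\,\E\|f(g)\|^2.
\]
Suppose that all the risks in the statement were at most $1/(4\gamma^2)$. The risk at $\beta=0$ would bound the right side by $e/(4\gamma^2)$. Since $\|\theta\|=1/\gamma$, the other risks would give $\E\ip\theta{f(\theta+g)}\geqslant1/(2\gamma^2)$. Together these imply $\gamma^2\geqslant1/e$, which is false for large $N$. So one of the risks exceeds $1/(4\gamma^2)\geqslant N^{3h-15}$, and \eqref{eq:exponent} completes the proof.
\end{proof}

\end{document}
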